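# Lower Bounds on the Size of Semidefinite Relaxations of Quantum Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globally convergent methods for quantum optimal control replace the search for a pulse by a hierarchy of semidefinite programs. We bound how fast such a hierarchy can converge. We consider an $N$-level system with a drift and one real control of bounded amplitude, energy or area. The objective is the gate fidelity or the state fidelity. The relaxation must be accurate for all targets, and the target may enter only through its objective. For large $N$, almost every pair of Hamiltonians and every sufficiently short horizon, error $\epsilon$ requires size at least $\epsilon^{-cN^{1/30}}$ as $\epsilon\to0$, while size $O(\epsilon^{-N^2})$ suffices. For Gaussian random Hamiltonians and any fixed horizon, the exponent tends to infinity with $N$. For the state fidelity, the worst-case exponent is $\Theta(N)$. No complexity-theoretic assumption is used.

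## 1. Introduction

Shaped pulses drive magnetic-resonance experiments, photochemical reactions and quantum gates. In each case one would like to know the best fidelity that the hardware allows, and local search cannot certify it. Marecek and Vala [1] proposed to truncate the Magnus expansion, discretise time, and solve the resulting polynomial problem by a hierarchy of semidefinite programs (SDPs). Semidefinite relaxations are now used both to design pulses [2] and to bound what is reachable [3, 4].

The question left open in [1] is the overall rate of convergence, given the growth of the SDPs. There are grounds for optimism. The Magnus series converges geometrically at short horizons, and the matrix logarithm has semidefinite approximations of size logarithmic in $1/\epsilon$ [5]. Moreover, fidelity is only a squared linear function of the propagator. One might therefore hope that a well-designed hierarchy has size polylogarithmic in $1/\epsilon$, or at least polynomial with an exponent independent of $N$.

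Earlier work on this question falls into four groups.

1. Rates in the relaxation order are known for static polynomial problems [6]. These are upper bounds on the error of particular hierarchies.
2. Control with finitely many available operations is undecidable [7]. This does not apply to approximate control by continuous pulses over a fixed horizon.
3. Some convex sets have no exact semidefinite description. Examples are cones of nonnegative polynomials [8] and sets of separable states [9].
4. Lee, Raghavendra and Steurer [10] derived lower bounds on SDP size from lower bounds on sum-of-squares degree. Recent results include exponential bounds for combinatorial problems [11, 12] and bounds for separable states [13]. These concern specially structured problems of growing dimension.

We show that both hopes fail for a *typical* large quantum system at short horizons, with plain fidelity as the objective. For almost every such system with one control, the best relaxations of size $k$ have error $k^{-1/N^{\Theta(1)}}$ on their worst target (Theorem 10). This happens inside the convergence radius of the Magnus expansion. Theorem 11 treats random systems at arbitrary horizons, and Theorem 12 determines the order of the worst-case exponent for the state fidelity.

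The main step is a universality property of fidelity landscapes (Proposition 9). By varying only the target, one can make every small nonnegative quartic in $N^{\Omega(1)}$ variables appear, to high order, at the top of the landscape.

## 2. The Problem

Let $H_0,H_1$ be Hermitian $N\times N$ matrices, let $A_j=-iH_j$, and let $T>0$ be the horizon. We rescale time to $[0,1]$, so that

$$\dot U(t)=T\,(A_0+u(t)A_1)\,U(t),\qquad U(0)=I,\qquad U_u:=U(1).$$

The real control $u$ ranges over a set $\Upsilon\subset L^1[0,1]$, which does not depend on $T$ or $N$.

**Assumption 1 (Pulse constraints).** Every $u\in\Upsilon$ satisfies $\int_0^1|u|\le1$. For some integer $q\ge0$, the set $\Upsilon$ contains a neighbourhood of $0$ in $C^q[0,1]$.

This covers the bounds $|u|\le1$, $\int u^2\le1$ and $\int|u|\le1$, with or without bounds on derivatives of $u$. It is in force throughout.

Fix a unit vector $\psi_0$. Given a target $W$, the problem is to maximise

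$$F_W(u)=\nu\,|\operatorname{tr}W^\dagger U_u|^2\qquad\text{over }u\in\Upsilon .$$

For the *gate fidelity*, $W$ is unitary and $\nu=N^{-2}$. For the *state fidelity*, $W=|\phi\rangle\langle\psi_0|$ with $|\phi|=1$, and $\nu=1$.

**Definition 2.** An *$\epsilon$-relaxation of size $k$* consists of an affine slice $\mathcal S$ of the cone of $k\times k$ positive semidefinite matrices, a point $Q_u\in\mathcal S$ for each $u\in\Upsilon$, and a real affine function $\ell_W$ for each target. We require, for all $u$ and $W$,

$$|\ell_W(Q_u)-F_W(u)|\le\epsilon,\qquad \sup_{\mathcal S}\ell_W\le\sup_\Upsilon F_W+\epsilon .$$

Let $k(\epsilon)$ be the least such size. The *exponent* of the problem is

$$\alpha=\liminf_{\epsilon\to0}\frac{\log k(\epsilon)}{\log(1/\epsilon)} .$$

This is the model of [10], with an error allowed in the objective. The maps $u\mapsto Q_u$ and $W\mapsto\ell_W$ are arbitrary, and the sizes of several matrix constraints are added.

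The model covers commutative and non-commutative moment hierarchies whenever the target enters only through the objective. For the scheme of [1] applied to fidelity, $Q_u$ collects the moment and localising matrices of the discretised pulse. The first inequality then accounts for truncation and discretisation, and the second for the relaxation gap.

An upper bound is immediate. Take an $\epsilon/2$-net of the reachable unitaries or states, and let $\mathcal S$ be the simplex of probability distributions on it. This gives

$$k(\epsilon)=O(\epsilon^{-N^2})\ \text{ for gates},\qquad k(\epsilon)=O(\epsilon^{-2N})\ \text{ for states}. \tag{1}$$

## 3. Notation and Definitions

Put $u_0=1$ and $u_1=u$. For a word $w=j_1\cdots j_l$ in the letters $0,1$, let $A_w=A_{j_1}\cdots A_{j_l}$ and

$$S_w(t)=\int_{t>t_1>\dots>t_l>0}u_{j_1}(t_1)\cdots u_{j_l}(t_l)\,dt_1\cdots dt_l .$$

For the empty word, $A_\emptyset=I$ and $S_\emptyset=1$. The Dyson series, whose logarithm is the Magnus expansion, reads

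$$U_u=\sum_w T^{|w|}S_w(1)\,A_w. \tag{2}$$

A function of $t$ and $u$ has *level $m$* if it is a linear combination of the $S_w(t)$ with $|w|\le m$. Integration from $0$ to $t$ raises the level by one. Levels add under multiplication, by the shuffle identity [14].

For $R\ge1$, let $\mathcal X_R$ be the Banach space of real sequences $e=(e_w)$ with norm $\|e\|_R=\sup_w|e_w|R^{-|w|}$. Each sequence defines a functional $e(u)=\sum_w e_wS_w(1)$. By the shuffle identity, the coefficient of $w$ in a product $ee'$ is a sum over the $2^{|w|}$ splittings of $w$ into two complementary subwords. Hence

$$\|ee'\|_{2R}\le\|e\|_R\,\|e'\|_R. \tag{3}$$

**Definition 3.** The problem is *$(m,R,\eta)$-rich* if there are constants $a$ and $b>0$ with the following property. For each real sequence $J$ supported on $|w|\le m$ with $\max|J_w|\le1$, there is a target $W$ such that

$$F_W=a-b\,(J+e_J)\quad\text{on }\Upsilon .$$

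Here $J\mapsto e_J\in\mathcal X_R$ must be smooth, with $C^1$ norm at most $\eta$.

**Definition 4.** Let $\mathcal P$ be a finite-dimensional space of real polynomials in $d$ variables, normed by the coefficients. The problem *contains* $\mathcal P$ if there are constants $a$, $b>0$ and $C$, and controls $u_z\in\Upsilon$ for small $z\in\mathbb R^d$, with the following property. For every sufficiently small $f\in\mathcal P$ that is nonnegative on $\mathbb R^d$, some target $W$ satisfies

$$\sup_\Upsilon F_W\le a,\qquad |F_W(u_z)-a+bf(z)|\le C\big(|z|^{10}+\|f\|^2\big). \tag{4}$$

The controls $u_z$, and the range of $z$, do not depend on $f$.

## 4. Our Approach

We show that generic systems are rich, that rich problems contain many polynomials, and that this forces large SDPs. The last implication is a tool in the line of [8, 10–12], and we claim no priority for its method.

**Proposition 5.** *There is an absolute constant $c_0>0$ with the following property. For all large $d$, there is a space $\mathcal Q_d$ spanned by $O(d)$ monomials of degree at most four in $d$ variables, including $1$, such that every problem containing $\mathcal Q_d$ has $\alpha\ge c_0d$.*

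The proof is in the Supplementary Material. To obtain richness, we choose the target so as to prescribe the first terms of (2).

**Proposition 6.** *Let $n=2^{l+1}-1$ and $N\ge3n+2$. Suppose that the $n$ vectors $A_w\psi_0$ with $|w|\le l$ are linearly independent, with span $\mathcal K$. Let $B\ge1$ satisfy*

$$\|A_w\|\le B\quad(|w|\le l),\qquad |\psi|\le B\max_{|w|\le l}|\langle\psi,A_w\psi_0\rangle|\quad(\psi\in\mathcal K).$$

*Then, for either fidelity, there is a smooth family of targets $W(\beta)$, defined for $\beta\in\mathbb C^n$ with $|\beta|_\infty\le\kappa:=cB^{-3}$, such that*

$$\operatorname{tr}W(\beta)^\dagger A_w=\beta_w\qquad(|w|\le l).$$

*Its derivative is at most $CB$ in operator norm. The constants $c,C>0$ are absolute.*

*Proof.* Choose a unit vector $\varphi_0\perp\mathcal K$. The map $L\psi=(\langle\psi,A_w\psi_0\rangle)_w$ is a real-linear bijection from $\mathcal K$ to $\mathbb C^n$, with $\|L^{-1}\|\le B$. For states, take $\phi=\psi+\sqrt{1-|\psi|^2}\,\varphi_0$ with $\psi=L^{-1}\beta$.

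For gates, we first claim that for any $n$ matrices $M_i$ of order $N'>2n$, some unitary $V$ has $\operatorname{tr}V^\dagger M_i=0$ for all $i$. We use an index argument of the kind familiar in geometric control [15].

Let $V$ minimise $\sum_i|t_i|^2$, where $t_i=\operatorname{tr}V^\dagger M_i$, and suppose that the minimum is positive. Let $G$ be the Hermitian part of $\sum_i\bar t_iV^\dagger M_i$, with eigenvalues $\lambda_j$. Then $\operatorname{tr}G>0$. Replace $V^\dagger$ by $e^{isX}V^\dagger$, where $X$ is Hermitian and $\operatorname{tr}XV^\dagger M_i=0$ for all $i$. The sum changes by $-s^2\operatorname{tr}X^2G+O(s^3)$. So the quadratic form

$$\operatorname{tr}X^2G=\tfrac12\sum_{j,j'}(\lambda_j+\lambda_{j'})|X_{jj'}|^2$$

is nonpositive on a subspace of real codimension at most $2n$. Its positive index is the number of ordered pairs with $\lambda_j+\lambda_{j'}>0$. Since $\operatorname{tr}G>0$, each residue of $j'-j$ modulo $N'$ supplies such a pair. This gives $N'\le2n$, a contradiction, and proves the claim.

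Let $\varphi_1,\dots,\varphi_n$ be an orthonormal basis of $\mathcal K$. Choose unit vectors $\psi_1,\dots,\psi_n$ in turn, with $\psi_i$ orthogonal to $\psi_0,\dots,\psi_{i-1}$ and to all $A_w^\dagger\varphi_i$ and $A_w^\dagger\varphi_0$. Each choice is subject to at most $3n$ conditions. Set $W_0\psi_i=\varphi_i$ for $0\le i\le n$.

We have $\langle\varphi_i,A_w\psi_i\rangle=0$ for all these $i$. The two orthogonal complements have dimension greater than $2n$. By the claim, $W_0$ therefore extends to a unitary with $\operatorname{tr}W_0^\dagger A_w=0$ for all $|w|\le l$.

For $\psi\in\mathcal K$, put $Z=|\psi\rangle\langle\varphi_0|-|\varphi_0\rangle\langle\psi|$ and $W=e^ZW_0$. Since $\langle\varphi_0,A_wW_0^\dagger\psi\rangle=0$,

$$\operatorname{tr}W^\dagger A_w=\langle\psi,A_w\psi_0\rangle+\operatorname{tr}\big[A_wW_0^\dagger(e^{-Z}-I+Z)\big].$$

The trace norm of $Z$ is $2|\psi|$, so the last term has derivative $O(B|\psi|)$ for $|\psi|\le1$. Now apply the inverse function theorem on a ball whose radius is a small multiple of $B^{-2}$. ∎

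**Proposition 7.** *Assume the hypotheses of Proposition 6. Let $\|H_0\|,\|H_1\|\le M$, $m\le l$, $R\ge\max(2,2MT)$ and $0<\tau\le\min(1,T^m)$. If*

$$\delta:=NB^3\tau^{-1}(2MT/R)^{l+1}\le1,$$

*then the problem is $(m,R,C(\tau+\delta))$-rich for either fidelity, with $C$ absolute.*

*Proof.* Given $J$, take $W=W(\beta)$ with $\beta_w=\frac\kappa2\big(\mathbf 1_{w=\emptyset}-\tau T^{-|w|}J_w\big)$. By (2),

$$\operatorname{tr}W^\dagger U_u=\tfrac\kappa2\big(1-\tau(J+\tilde e)(u)\big).$$

Here $\tilde e_w=0$ for $|w|\le l$, and $\tilde e_w=-\frac2{\kappa\tau}T^{|w|}\operatorname{tr}W^\dagger A_w$ otherwise.

We have $|\operatorname{tr}W^\dagger A_w|\le N\|W\|M^{|w|}$, and the derivative of $W$ in $J$ is bounded by an absolute constant. So $J\mapsto\tilde e$ is a smooth map into the complexification of $\mathcal X_{R/2}$, with $C^1$ norm $O(\delta)$. Taking the squared modulus gives Definition 3, with $a=\nu\kappa^2/4$, $b=2\tau a$ and

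$$e_J=\operatorname{Re}\tilde e-\tfrac\tau2|J+\tilde e|^2 .$$

The bound on $e_J$ follows from (3). ∎

## 5. The Constructive Argument

Richness alone says nothing as $\epsilon\to0$, because $e_J$ is fixed once the system and the horizon are fixed. We must cancel its effect to high order, and keep a bound that holds over all of $\Upsilon$. We do this near a control at which a constrained value function is smooth, as at the smooth points of a sub-Riemannian distance [16].

Following Goh [17], we describe a control by its primitive $v(t)=\int_0^tu$, and treat $\zeta=v(1)$ as a separate variable. Write $x=(v,\zeta)$, and put

$$\mathcal C=C^{q+1}[0,1]\times\mathbb R,\qquad \mathcal D=\{x\in C[0,1]\times\mathbb R:\ \|v\|_\infty\le1,\ |\zeta|\le1\}.$$

Every $u\in\Upsilon$ gives a point of the convex set $\mathcal D$.

**Proposition 8.** *Each $e\in\mathcal X_R$ extends, linearly in $e$, to a smooth function $e(x)$ on $C[0,1]\times\mathbb R$ with the following properties.*

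1. *It is continuous under bounded almost-everywhere convergence of $v$.*
2. *The value $e(x)$ and its gradient in $L^2\times\mathbb R$ are smooth maps from $\mathcal X_R\times\mathcal C$ to $\mathbb R$ and to $\mathcal C$, respectively.*
3. *On $\mathcal D$, the value and the Hessian, as a form on $L^2\times\mathbb R$, are bounded by $C_R\|e\|_R$.*

The proof is in the Supplementary Material.

**Proposition 9 (Universality).** *Let $p\ge1$, $m=30p+40$ and $d=2^{p+1}-2$. For every $R\ge1$ there is $\eta=\eta(p,R,\Upsilon)>0$ such that every $(m,R,\eta)$-rich problem contains the space of all polynomials of degree at most nine in $d$ variables.*

*Proof.* There are five steps. Constants implicit in $O(\cdot)$ depend only on $p$, $R$ and $\Upsilon$.

*Step 1: Exponentially many coordinates of low level.* Put

$$v_*(t)=\frac{\gamma t}{4-t^2},\qquad \zeta_*=\frac\gamma3,\qquad x_*=(v_*,\zeta_*).$$

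Take $0<\gamma<1$ so small that $\Upsilon$ contains a $C^q$-neighbourhood of $\dot v_*$. For general $x$, define

$$\Delta(t)=(4-t^2)v(t)-\gamma t,\qquad \omega_\pm(t)=1+(t\pm2)\,v(t)/\gamma .$$

For words $\pi$ in the letters $\pm$, define $g_\emptyset=1$ and $g_{\pm\pi}(t)=\int_0^t\omega_\pm g_\pi$. Finally, put

$$\Lambda(x)=\tfrac12\int_0^1\Delta^2+\tfrac12(\zeta-\zeta_*)^2,\qquad
\mu(x)=\Big(\Big(\int_0^1\Delta\,g_\pi\Big)_{|\pi|\le p},\ \zeta-\zeta_*\Big)\in\mathbb R^{d+2}.$$

Since $t=S_0(t)$ and $v=S_1$, the functional $\Lambda$ has level $7$, and the components of $\mu$ have level $3p+4$. Every $x$ is a bounded almost-everywhere limit of pairs that come from controls. So these formulas agree with the extensions of Proposition 8.

At $x_*$ we have $\Delta=0$ and $\omega_\pm=2/(2\mp t)$. Denote the resulting functions $g_\pi$ by $g^*_\pi$. They are linearly independent, by the following theorem on hyperlogarithms [18]. For distinct points $t_i$ outside an interval, the iterated integrals of the forms $dt/(t-t_i)$ from a fixed base point, one for each word, are linearly independent on that interval.

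*Step 2: A smooth value function.* For small $e\in\mathcal X_R$ and $\lambda\in\mathbb R^{d+2}$, consider $\Lambda+e-\lambda\cdot\mu$. The gradient

$$\nabla\Lambda(x)=\big((4-t^2)^2(v-v_*),\ \zeta-\zeta_*\big)$$

is an affine isomorphism of $\mathcal C$. By Proposition 8(2) and the implicit function theorem, there is a critical point near $x_*$ in $\mathcal C$ that depends smoothly on $(\lambda,e)$. The function $\Lambda$ is strongly convex in the norm of $L^2\times\mathbb R$. By Proposition 8(3), the perturbed function is convex on $\mathcal D$. Hence the critical point minimises it over all of $\mathcal D$.

At $(\lambda,e)=0$, the derivatives of the critical point with respect to the components of $\lambda$ are

$$\big(g_\pi^*/(4-t^2),\,0\big)\quad(|\pi|\le p),\qquad\text{and}\qquad(0,1). \tag{5}$$

So $\partial\mu/\partial\lambda$ is the direct sum of the Gram matrix of the $g^*_\pi$ and the number $1$. It is invertible, and we may use $y=\mu$ as the parameter in place of $\lambda$. We obtain a smooth map $x(y,e)$ with $\mu(x(y,e))=y$, and a smooth function

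$$\Phi(y,e):=(\Lambda+e)(x(y,e))=\min\{(\Lambda+e)(x):x\in\mathcal D,\ \mu(x)=y\}.$$

Fix $\delta_0>0$ such that $\Phi$ is defined, with bounded derivatives up to order eleven, for $|y|,\|e\|_R\le\delta_0$.

*Step 3: Admissible controls.* The point $x(y,e)$ comes from a control exactly when $v(0)=0$ and $\zeta-v(1)=0$. Both equations hold at $x_*$. Along the first vector of (5) with $\pi=\emptyset$, their left-hand sides have derivative $(1/4,-1/3)$. Along the last vector, the derivative is $(0,1)$. So the two equations have rank two.

After permuting the coordinates of $y$, their solutions near zero form a smooth graph

$$y=\Gamma(z,e)=(z,\chi(z,e)),\qquad z\in\mathbb R^d,\qquad\chi(0,0)=0 .$$

For small $z$ and $e$, the corresponding control $\dot v$ is $C^q$-close to $\dot v_*$, so it belongs to $\Upsilon$.

*Step 4: Cancelling the remainder.* For polynomials $\xi$ of degree at most nine in $d+2$ variables, put

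$$J_\xi=\Lambda+K|\mu|^{10}+\xi(\mu).$$

This functional has level $m$. Let $-\xi_0$ be the Taylor polynomial of degree nine of $\Phi(\cdot,0)$ at zero. Then $\Lambda+\xi_0(\mu)\ge-O(|\mu|^{10})$ where $|\mu|\le\delta_0$, and the left-hand side is bounded on the rest of $\mathcal D$. We can therefore fix $K$ so large that

$$J_{\xi_0}\ge2|\mu|^{10}\quad\text{on }\mathcal D. \tag{6}$$

Apply richness to a fixed small multiple of $J_\xi$, and rescale $b$. For $\|\xi-\xi_0\|\le1$, this gives targets with fidelity $a-b(J_\xi+e_\xi)$, where $\xi\mapsto e_\xi$ is smooth with $C^1$ norm $O(\eta)$. For $|y|\le\delta_0$, the minimum of $J_\xi+e_\xi$ on $\mathcal D\cap\{\mu=y\}$ is

$$\Psi(y,\xi)=\Phi(y,e_\xi)+K|y|^{10}+\xi(y).$$

Let $\mathcal T(o,\xi)$ be the Taylor polynomial of degree nine of $y\mapsto\Psi(o+y,\xi)$ at $y=0$. The map $\xi\mapsto\mathcal T(\Gamma(0,e_\xi),\xi)$ is $O(\eta)$-close to $\xi\mapsto\xi-\xi_0$ in $C^1$. By the contraction principle, it has a zero $\xi_1=\xi_0+O(\eta)$. Put $o=\Gamma(0,e_{\xi_1})$, so that $o=O(\eta)$.

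With $o$ now fixed, $\mathcal T(o,\cdot)$ is also $O(\eta)$-close to $\xi\mapsto\xi-\xi_0$ in $C^1$, and it vanishes at $\xi_1$. Let $f$ be a small polynomial of degree at most nine in the first $d$ variables. Then there is $\xi_f$ with

$$\mathcal T(o,\xi_f)=f,\qquad\|\xi_f-\xi_1\|\le2\|f\|.$$

We take $W$ to be the target belonging to $\xi_f$.

*Step 5: Verifying (4).* By (6), the degree-ten Taylor term of $\Phi(y,0)+K|y|^{10}$ at zero is at least $2|y|^{10}$. The coefficients of the degree-ten term of $\Psi(o+y,\xi_f)$ differ from it by $O(\eta)$. The derivatives of order eleven are bounded. So there is $\delta_1\in(0,\delta_0/2)$, independent of small $\eta$ and $f$, such that

$$|y|^{10}\le\Psi(o+y,\xi_f)-f(y)\le O(|y|^{10})\qquad(|y|\le\delta_1). \tag{7}$$

Let $f$ be nonnegative. Where $|\mu-o|\le\delta_1$, (7) gives $J_{\xi_f}+e_{\xi_f}\ge0$. Elsewhere on $\mathcal D$, (6) gives

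$$J_{\xi_f}+e_{\xi_f}\ge2(\delta_1/2)^{10}-O(\eta+\|f\|)>0,$$

provided that $\eta$ and $f$ are small. Hence $\sup_\Upsilon F_W\le a$.

Let $y_z=\Gamma(z,e_{\xi_1})$, and let $u_z\in\Upsilon$ be the control given by $x(y_z,e_{\xi_1})$. It does not depend on $f$. The function

$$\xi\mapsto(J_\xi+e_\xi)(u_z)-\Psi(y_z,\xi)$$

is nonnegative and vanishes at $\xi_1$. Its second derivatives are bounded near $\xi_1$, uniformly in small $z$. Its value at $\xi_f$ is therefore at most a constant times $\|f\|^2$. Finally, $y_z-o$ has norm $O(|z|)$, and its first $d$ coordinates are $z$. So (7) gives the second part of (4). ∎

## 6. Main Result

**Theorem 10 (Almost every system, short horizons).** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $\psi_0\in\mathbb C^N$ be a unit vector. For Lebesgue-almost every Hermitian pair $(H_0,H_1)$ and every $\Upsilon$ satisfying Assumption 1, there is $T_0>0$ such that*

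$$cN^{1/30}\le\alpha\le N^2\qquad\text{for all }0<T<T_0 .$$

*This holds for both the gate fidelity and the state fidelity.*

*Proof.* The upper bound is (1). Let $p$ be the largest integer with $2^{30p+43}\le N$. Put $l=m=30p+40$ and $n=2^{l+1}-1$. Then $N\ge3n+2$.

First, the vectors $A_w\psi_0$ with $|w|\le l$ are almost always independent. To see this, label $n$ vectors of a basis by these words, with $\psi_0$ as the empty word. The two complex matrices that prepend a letter, and annihilate the words of length $l$ and the unlabelled vectors, make the vectors independent. So some minor is a nonzero polynomial on pairs of complex matrices. Hermitian pairs are a real form of that space. The minor therefore vanishes only on a null set of Hermitian pairs.

Second, fix a pair outside this set. Apply Proposition 7 with $R=2$ and $\tau=T^m$. The numbers $N$, $B$ and $M$ do not depend on $T$, so $\tau+\delta=O(T)$. For small $T$, the problem is thus $(m,2,\eta)$-rich with the $\eta$ of Proposition 9.

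Third, Proposition 9 shows that the problem contains $\mathcal Q_d$ with $d=2^{p+1}-2\ge N^{1/30}/6$. Proposition 5 gives $\alpha\ge c_0d$. ∎

A short horizon is not essential for the exponent to be unbounded.

**Theorem 11 (Random systems, any horizon).** *Fix $T>0$, $\alpha_0>0$ and a set $\Upsilon$ satisfying Assumption 1. Let $H_0,H_1$ be independent matrices from the Gaussian unitary ensemble with entries of variance $1/N$, and let $\psi_0$ be deterministic. With probability tending to one as $N\to\infty$, both fidelities have $\alpha\ge\alpha_0$.*

*Proof.* Let $l=\lfloor\frac12\log_2N\rfloor$. We show in the Supplementary Material that, with probability tending to one, $\|H_j\|\le3$ and the hypotheses of Proposition 6 hold with $B=17^l$.

Put $R=\max(2,\,48\cdot17^3\,T)$. Since $N\le4^{l+1}$, the quantity $\delta$ in Proposition 7 is at most $2^{-l}/\tau$. Choose $p$ so large that Proposition 5 applies with $d=2^{p+1}-2$ and gives $c_0d\ge\alpha_0$. Take $m$ and $\eta$ from Proposition 9. Fix $\tau\le\min(1,T^m)$ with $C\tau\le\eta/2$. For large $N$, the problem is then $(m,R,\eta)$-rich, and Propositions 9 and 5 apply. ∎

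For states, the net in (1) is optimal in the worst case, up to a constant factor in the exponent.

**Theorem 12 (Worst case).** *There is an absolute constant $c>0$ such that, for every large $N$, some triple $(H_0,H_1,\psi_0)$ has state-fidelity exponent*

$$cN\le\alpha\le2N$$

*for every $T>0$ and every $\Upsilon$ satisfying Assumption 1.*

*Proof.* Let $L_1,L_3$ generate the rotations of $\mathbb R^3$ about the basis vectors $\mathbf e_1,\mathbf e_3$. For $1\le j\le d$, let $O_j$ solve

$$\dot O_j=T(jL_3+uL_1)O_j,\qquad O_j(0)=I .$$

Put $z_j(u)=\langle\mathbf e_2,O_j(1)\mathbf e_3\rangle\in[-1,1]$. Then $z(0)=0$, and the gradient of $z_j$ at zero is $\pm T\cos(jT(1-t))$. These functions are linearly independent. So every small $z$ equals $z(u_z)$ for some $u_z\in\Upsilon$.

Each monomial spanning $\mathcal Q_d$ is a matrix element of a tensor product of at most four of these systems. Its initial vector is a tensor power of $\mathbf e_3$. Take the direct sum of these tensor products, and let $\psi_0$ be the normalised sum of their initial vectors. Add one or more idle levels to reach dimension $N$. This permits $d=\Omega(N)$.

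Every sufficiently small $g\in\mathcal Q_d$ now satisfies $g(z(u))=\langle\phi,U_u\psi_0\rangle$ for some $\phi$, which we normalise using an idle level. Take $g=\kappa(1-f)$ with a small fixed $\kappa>0$. Then $F_W(u)=\kappa^2(1-f(z(u)))^2$, which satisfies (4) for small nonnegative $f$. Apply Proposition 5 and (1). ∎

**Corollary 13.** *In the setting of Theorem 10, let $\mathcal R$ be the closed convex hull of the reachable states $U_u|\psi_0\rangle\langle\psi_0|U_u^\dagger$. Suppose that an affine image of a slice of the $k\times k$ semidefinite cone contains $\mathcal R$ and lies within distance $\epsilon$ of it in trace norm. Then $k\ge\epsilon^{-cN^{1/30}+o(1)}$ as $\epsilon\to0$. In particular, $\mathcal R$ has no exact semidefinite representation.*

*Proof.* With the objectives $\varrho\mapsto\langle\phi,\varrho\,\phi\rangle$, such a set is an $\epsilon$-relaxation for the state fidelity. ∎

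## 7. Conclusions

For almost every large system with one control and a short horizon, the best overall rate of a semidefinite hierarchy, in the sense of Definition 2, is $k^{-1/N^{\Theta(1)}}$. Changing the expansion, the quadrature or the form of the relaxation cannot improve this. In terms of the number of qubits, the exponent of $1/\epsilon$ in the size grows exponentially.

The results have several limits.

- The bounds are asymptotic, and $N_0$ is very large. They say nothing about devices with a few qubits.
- They concern the worst target. The targets built for Theorems 10 and 11 have low optimal fidelity, so it remains open whether nearly reachable targets are easier for generic systems.
- Methods that build a new feasible set for each target lie outside Definition 2.
- We have not determined the exact power of $N$ in Theorem 10, nor treated generic systems with several controls.

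## Supplementary Material

### Functionals: proof of Proposition 8

Consider the Banach algebra of real series $\sum c_wX_w$ in two non-commuting letters $X_0,X_1$, with norm $\sum|c_w|R^{|w|}$. Its dual is $\mathcal X_R$. The series $\mathbf S(t)=\sum S_w(t)X_w$ solves $\dot{\mathbf S}=(X_0+uX_1)\mathbf S$. Hence $\mathbf S(t)=\exp(v(t)X_1)V(t)$, where

$$\dot V=Y(v(t))\,V,\qquad V(0)=1,\qquad Y(s)=\exp(-sX_1)\,X_0\exp(sX_1).$$

This equation makes sense for every continuous $v$. Define

$$e(v,\zeta)=\langle e,\exp(\zeta X_1)V(1)\rangle .$$

Property 1 follows from Grönwall's inequality and dominated convergence.

By variation of constants, the two components of the gradient are

$$t\mapsto\big\langle e,\exp(\zeta X_1)V(1)V(t)^{-1}Y'(v(t))V(t)\big\rangle\qquad\text{and}\qquad\langle e,X_1\exp(\zeta X_1)V(1)\rangle .$$

The function $Y$ is entire, and solutions of linear equations depend smoothly on their coefficients in $C^{q+1}$. This gives property 2.

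Differentiating again in $v$ gives a multiplication operator, which contains $Y''(v(t))$, and an integral operator. On $\mathcal D$, the multiplier, the kernel, the value and the terms involving $\zeta$ are all bounded by $C_R\|e\|_R$. This gives property 3. ∎

### Semidefinite factorisations: proof of Proposition 5

As in [10], we turn a small factorisation into a sum of squares of low degree. Each Boolean variable is encoded by the side of a hyperplane on which a point lies, as in the matrices of low sign rank and small discrepancy in [19]. We use two published results.

* **Parity equations** [20, 21]. There is $c_1>0$ such that, for all large $r$, there are $O(r)$ equations $\chi_i(\varsigma)=1$ with no common solution $\varsigma\in\{\pm1\}^r$. Each $\chi_i$ is a signed product of three variables. Moreover, some linear functional $\tilde{\mathbb E}$ on functions on $\{\pm1\}^r$ satisfies $\tilde{\mathbb E}1=\tilde{\mathbb E}\chi_i=1$, and $\tilde{\mathbb E}g^2\ge0$ for all real $g$ of degree at most $c_1r$.
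* **Matrix Fejér–Riesz theorem** [22]. A matrix polynomial in one variable of degree at most $2j$ that is positive semidefinite on $\mathbb R$ equals $C(w)^\dagger C(w)$ there, for some matrix polynomial $C$ of degree at most $j$.

Put $h=\sum_i(1-\chi_i)-1$. Then $h\ge1$ on $\{\pm1\}^r$, while $\tilde{\mathbb E}h=-1$. Since $h$ is cubic, there is $K$ such that

$$f_\sigma(s)=\sigma^4h(s/\sigma)+K\sum_{j=1}^r(s_j^2-\sigma^2)^2\ge0\qquad(s\in\mathbb R^r,\ \sigma>0).$$

Indeed, by homogeneity it suffices to take $\sigma=1$. Then $h$ is positive near $\{\pm1\}^r$, and the quartic term dominates elsewhere.

For $\theta\in(S^6)^r$ and $y\in(\mathbb R^7)^r$, put

$$f_{\sigma,\theta}(y)=f_\sigma(\theta_1\cdot y_1,\dots,\theta_r\cdot y_r).$$

These polynomials involve a fixed set of $O(r)$ monomials, and their coefficients are bounded for $\sigma\le1$. With $r=\lfloor d/7\rfloor$, let $\mathcal Q_d$ be the span of those monomials and $1$. Unused variables are set to zero below.

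**Proposition 14 (One block).** *Let $Q$ be a positive semidefinite matrix function on $[-1,1]^7$ that is constant on the cells of a grid. Let $R_\theta(s)$ be its integral over the slice $\theta\cdot y=s$, and let $0<\sigma\le\frac12$. For almost every $\theta\in S^6$, there is a positive semidefinite $2\times2$ block matrix $G(\theta)$, measurable in $\theta$, such that*

$$R_\theta(\pm\sigma)=G_{00}\pm\sigma(G_{01}+G_{10})+\sigma^2G_{11},\qquad\int_{S^6}\|G\|_F^2\,d\theta\le C\int\|Q\|_F^2\,dy .$$

*The constant $C$ is absolute.*

*Proof.* If no coordinate of $\theta$ vanishes, then $R=R_\theta$ is a $C^5$ spline supported in $[-\sqrt7,\sqrt7]$. Its Fourier transform is $\omega\mapsto\hat Q(\omega\theta)$. Plancherel's theorem and polar coordinates in $\mathbb R^7$ give

$$\int_{S^6}\int\|R_\theta'''\|_F^2\,ds\,d\theta=C\int\|Q\|_F^2\,dy .$$

Put $E=\int|R'''(s)|\,ds$, using the matrix absolute value. It suffices to find $G$ with $\|G\|_F\le C\|E\|_F$.

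Integrating $R'''$ gives $R''\preceq E$ and $R_\pm:=R(\pm\sigma)\preceq CE$. A second divided difference of $R$ is an average of $R''/2$. So for $|s|\ge\sigma$,

$$\frac{\sigma+s}{2\sigma}R_++\frac{\sigma-s}{2\sigma}R_-+(s^2-\sigma^2)E\ \succeq\ R(s)\ \succeq\ 0 .$$

Substitute $s=\sigma(1+w^2)/(1-w^2)$ and multiply by $(1-w^2)^2$. For all real $w$, we get

$$R_++w^2(4\sigma^2E-R_+-R_-)+w^4R_-\succeq0 .$$

Factor this polynomial with $C(w)=C_0+wC_1+w^2C_2$. Comparing coefficients gives

$$C_0^\dagger C_0=R_+,\qquad C_2^\dagger C_2=R_-,\qquad(C_0+C_2)^\dagger(C_0+C_2)=4\sigma^2E-C_1^\dagger C_1 .$$

Put $B_0=(C_0-C_2)/2$, $B_1=(C_0+C_2)/(2\sigma)$ and $G_{ij}=B_i^\dagger B_j$. The required identity holds. Also $G_{11}\preceq E$ and $G_{00}\preceq(R_++R_-)/2$, so

$$\|G\|_F\le\|G_{00}\|_F+\|G_{11}\|_F\le C\|E\|_F .$$

For measurability, replace $G$ by the unique positive semidefinite solution of least Frobenius norm. It is a semialgebraic function of $R_\pm$. ∎

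**Proposition 15.** *For every large $r$ there is $c>0$ with the following property. Let $0<\sigma\le\frac12$, and let $P(\theta)$ and $Q(y)$ be positive semidefinite $k\times k$ matrices with*

$$|\operatorname{tr}P(\theta)Q(y)-f_{\sigma,\theta}(y)|\le c\sigma^4\qquad(\theta\in(S^6)^r,\ y\in[-1,1]^{7r}).$$

*Then $k\ge c\,\sigma^{4-2c_1r}$.*

*Proof.* Constants here depend only on $r$. By uniform continuity of $f_{\sigma,\theta}$, we may make $Q$ constant on the cells of a fine grid, at the cost of doubling the error.

Next we normalise the factors, as in [23]. Restrict to the span of the ranges of the $Q(y)$. Apply a congruence to $Q$, and the inverse congruence to $P$, so that $I$ maximises the determinant on the convex hull of the $Q(y)$. First-order optimality gives $\operatorname{tr}Q(y)\le k$. Since $I$ lies in that hull, $\operatorname{tr}P(\theta)\le C$.

Apply Proposition 14 in the variable $y_1$. The result is positive semidefinite, and it is constant on grid cells in $y_2,\dots,y_r$. Apply the proposition to it in $y_2$, and continue. After $r$ steps we have a positive semidefinite matrix $G(\theta)$, with blocks indexed by subsets $I,I'$ of $\{1,\dots,r\}$. It satisfies $\int\|G\|_F^2\,d\theta\le Ck^2$ and

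$$\int_{\{\theta_j\cdot y_j=\sigma\varsigma_j\ \forall j\}}Q=\sum_{I,I'}\sigma^{|I|+|I'|}\varsigma^I\varsigma^{I'}G_{II'}(\theta)\qquad(\varsigma\in\{\pm1\}^r),$$

where $\varsigma^I=\prod_{j\in I}\varsigma_j$.

Fix $\theta$ with $\|G(\theta)\|_F\le Ck$. The volume $V$ of the slice is independent of $\varsigma$ by symmetry, and it is bounded below. The matrix $\big(\operatorname{tr}P(\theta)G_{II'}/V\big)_{I,I'}$ is positive semidefinite. It is therefore the Gram matrix of vectors $g_I$ with $|g_I|^2\le Ck$.

Put $g(\varsigma)=\sum_I\sigma^{|I|-2}\varsigma^Ig_I$. On the slice, $f_{\sigma,\theta}=\sigma^4h(\varsigma)$. Hence

$$\big||g(\varsigma)|^2-h(\varsigma)\big|\le2c .$$

Let $g'$ be the part of $g$ with $|I|\le c_1r$. Then $|g-g'|^2\le Ck\sigma^{2c_1r-4}$. If the conclusion failed, $|g'|^2$ would be uniformly within $C\sqrt c$ of $h$. For small $c$, this contradicts $\tilde{\mathbb E}|g'|^2\ge0$ and $\tilde{\mathbb E}h=-1$. ∎

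*Proof of Proposition 5.* Take an $\epsilon$-relaxation of size $k$, with $\epsilon$ small. Put $\rho=\epsilon^{1/10}$, and apply Definition 4 to

$$f(z)=\rho^9f_{\sigma,\theta}(z/\rho).$$

This polynomial is nonnegative and has $\|f\|=O(\rho^5)$. For its target $W$, the affine function $a+\epsilon-\ell_W$ is nonnegative on $\mathcal S$.

We now use the standard factorisation argument [24]. Restrict to the smallest face of the cone that contains $\mathcal S$, so that $\mathcal S$ has a positive definite point. By SDP duality, the function equals $\operatorname{tr}P_WQ+p_W$ on $\mathcal S$, with $P_W\succeq0$ and $p_W\ge0$. One extra diagonal entry absorbs $p_W$.

Evaluate at the controls $u_{\rho y}$ with $y\in[-1,1]^{7r}$, and divide by $b\rho^9$. By (4), we obtain a factorisation of size $k+1$ that approximates $f_{\sigma,\theta}(y)$ within

$$O\big((\epsilon+\rho^{10})/\rho^9\big)=O(\rho),$$

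uniformly in $\sigma\le\frac12$, $\theta$ and $y$. Take $\sigma$ to be a sufficiently large constant multiple of $\rho^{1/4}=\epsilon^{1/40}$. Proposition 15 then gives $\alpha\ge(2c_1r-4)/40$, which is at least $c_0d$ for large $d$. ∎

### Random Hamiltonians

We verify the claim used in Theorem 11. Let $\mathcal K_j$ be the span of the $A_w\psi_0$ with $|w|\le j$. Put $\mathcal K_{-1}=0$ and $\mathcal L_j=\mathcal K_j\ominus\mathcal K_{j-1}$.

Reveal $H_0$ and $H_1$ successively on $\mathcal L_0,\mathcal L_1,\dots$. Their restrictions to $\mathcal K_{j-1}$ determine $\mathcal K_j$. Given these restrictions, their compressions to $\mathcal K_{j-1}^\perp$ are again independent Gaussian Hermitian matrices, with the same variances. So the map

$$\mathcal L_j\oplus\mathcal L_j\to\mathcal K_j^\perp,\qquad(\psi',\psi'')\mapsto\text{the projection of }H_0\psi'+H_1\psi'',$$

has independent complex Gaussian entries of variance $1/N$. Its range is $\mathcal L_{j+1}$.

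For $j<l$, this matrix has $O(\sqrt N)$ columns and $N-O(\sqrt N)$ rows. By standard Gaussian estimates [25], its least singular value is at least $\frac12$, and $\|H_0\|,\|H_1\|\le3$, except with exponentially small probability. Take a union bound over $j<l$. On the resulting event, $\dim\mathcal L_j=2^j$ for $j\le l$, so the vectors $A_w\psi_0$ are independent.

Every unit vector of $\mathcal K_{j+1}$ can then be written as $H_0\psi'+H_1\psi''+\psi'''$, with all three vectors in $\mathcal K_j$, $|\psi'|,|\psi''|\le2$ and $|\psi'''|\le13$. By induction, every unit vector of $\mathcal K_l$ equals $\sum c_wA_w\psi_0$ with $\sum|c_w|\le17^l$. Pairing $\psi\in\mathcal K_l$ with this expansion of $\psi/|\psi|$ gives

$$|\psi|\le17^l\max_{|w|\le l}|\langle\psi,A_w\psi_0\rangle| .$$

Also $\|A_w\|\le3^l$, and $N\ge3n+2$ for large $N$. So Proposition 6 applies with $B=17^l$. ∎
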